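# A SHORT PROOF OF THE GENERALIZATION BOUND FOR SHARPNESS-AWARE LOOKAHEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Lookahead (SALA) alternates $k$ steps of sharpness-aware minimization with an averaging step of weight $\alpha$. A recent theorem bounds its generalization gap on smooth, bounded, non-convex losses, with growth $T^\alpha\log T$ over $T$ rounds. The existing proof tracks squared distances using almost co-coercivity. We prove the same theorem with the triangle inequality, applied to the iterates within a round and in $L^2$ across rounds. The argument is self-contained and takes less than a page. It also lowers the constant, removes the logarithm, and replaces $T^\alpha$ by $T^{2\alpha/3}$. Short proofs of the accompanying optimization and excess risk theorems are included.

## 1 INTRODUCTION

Sharpness-Aware Minimization (SAM) evaluates each gradient at a slightly perturbed point in order to favor flat minima (Foret et al., 2021). Lookahead runs a base optimizer for several steps and keeps a fraction $\alpha$ of the displacement (Zhang et al., 2019). SALA combines the two (Tan et al., 2024; Yu et al., 2024).

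The main theorem of Anonymous (2026), cited below as [A], bounds the generalization gap of SALA without convexity. Its proof controls the expected squared distance between runs on neighboring datasets. Expanding this square at every step creates inner products. They are handled by an almost co-coercivity lemma, an extension of that lemma to SAM, and a weighted Young inequality. Two nested recursions must then be unrolled. This prompts a question:

*Can the theorem be proved without expanding a squared distance?*

It can. Our contributions are as follows.

- We prove Theorem 3.1 of [A] under the same hypotheses and with a smaller bound. The largest separation within a round satisfies a single linear inequality, so the inner loop needs no recursion. Taking $L^2$ norms then reduces the outer loop to a single product.
- The same inequality gives the bound of [A] for lookahead with stochastic gradient descent (SGD).
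- We recover the optimization and excess risk theorems of [A] by showing that their hypotheses force the risk to be constant. We also prove the optimization rate under a weaker hypothesis that allows nonconstant risks.

### 1.1 Related Works

**Lookahead Optimizer.** Zhou et al. (2021) studied lookahead through uniform stability, and Tan et al. (2024) treated SALA on convex losses. The work closest to ours in method is Li & Lei (2025). For convex losses, they unroll a pathwise distance bound through both loops and then estimate its second moment. Their bounds retain the training losses along the trajectory, which neither [A, Theorem 3.1] nor our stability bound does.

**Algorithmic Stability and Generalization.** The comparison of coupled runs through smoothness and the triangle inequality comes from Hardt et al. (2016). Xiao et al. (2022) treated an adversarial perturbation as an additive error in the smoothness inequality, and we treat SAM in the same way. Pathwise bounds in terms of sampling indicators appear in Bassily et al. (2020). Lei et al. (2025) use binomial counts and an expectation–variance decomposition, obtaining second-moment stability for convex losses and first-moment stability for non-convex losses. The passage from second moments to generalization is due to Lei & Ying (2020), and we reproduce their short argument. What we add is the treatment of a whole round at once, followed by Minkowski's inequality. For the main theorem, this removes both the nested unrolling and the variance calculation across rounds.

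## 2 PRELIMINARIES

### 2.1 Optimization and Generalization

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$. For $\mathbf w\in\mathbb R^d$, put
$$F_S(\mathbf w)=\frac1n\sum_{i=1}^n f(\mathbf w,z_i),\qquad F_{\mathcal D}(\mathbf w)=\mathbb E_{z\sim\mathcal D}f(\mathbf w,z).$$
Where needed, $\mathbf w(S)$ and $\mathbf w^*$ denote minimizers of these two risks. For an output $\mathbf w_T$, define
$$\epsilon_{gen}=\mathbb E[F_{\mathcal D}(\mathbf w_T)-F_S(\mathbf w_T)],\qquad \epsilon_{opt}=\mathbb E[F_S(\mathbf w_T)-F_S(\mathbf w(S))],$$
and $\epsilon_{exc}=\mathbb E F_{\mathcal D}(\mathbf w_T)-F_{\mathcal D}(\mathbf w^*)$. Expectations cover both the data and the sampling, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 2.1.** *For every $z$, the function $f(\cdot,z):\mathbb R^d\to[0,1]$ has an $L$-Lipschitz gradient, where $L>0$.*

The generalization bounds need nothing more. The other results use the Polyak–Łojasiewicz (PL) condition, which is Assumption 2.5 of [A].

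**Assumption 2.2.** *There is $\mu>0$ such that, for almost every $S$ and all $\mathbf w\in\mathbb R^d$,*
$$2\mu\big(F_S(\mathbf w)-F_S(\mathbf w(S))\big)\le\|\nabla F_S(\mathbf w)\|^2. \tag{PL}$$

### 2.2 Sharpness-Aware Lookahead Algorithm

Fix $\mathbf w_0$, integers $k,T\ge1$, a weight $\alpha\in(0,1]$, step sizes $\eta_{\tau,t}\ge0$ and radii $\rho_{\tau,t}\in[0,\rho]$. Round $t$ starts from $\mathbf v_{1,t}=\mathbf w_{t-1}$. For $\tau=1,\dots,k$, it draws an independent uniform index $i_{\tau,t}\in\{1,\dots,n\}$ and sets
$$\hat{\mathbf v}_{\tau,t}=\mathbf v_{\tau,t}+\rho_{\tau,t}\frac{\nabla f(\mathbf v_{\tau,t},z_{i_{\tau,t}})}{\|\nabla f(\mathbf v_{\tau,t},z_{i_{\tau,t}})\|},\qquad \mathbf v_{\tau+1,t}=\mathbf v_{\tau,t}-\eta_{\tau,t}\nabla f(\hat{\mathbf v}_{\tau,t},z_{i_{\tau,t}}),$$
with $\mathbf 0/0=\mathbf 0$. The round ends with
$$\mathbf w_t=(1-\alpha)\mathbf w_{t-1}+\alpha\mathbf v_{k+1,t}.$$
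Taking $\rho=0$ gives SGD-based lookahead.

## 3 MAIN RESULTS

The proofs are in Appendix A.

### 3.1 Learning Guarantees for SALA

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\eta_{\tau,t}\le\frac1{4Lkt}$. For every $\gamma>0$,*
$$\epsilon_{gen}\le 8(L+\gamma)\,T^{2\alpha/3}\left(\rho^2+\frac{1+k/n}{nkL}\right)+\frac L\gamma\,\mathbb E F_S(\mathbf w_T). \tag{1}$$
*In particular, the bound of [A, Theorem 3.1] holds:*
$$\epsilon_{gen}\le\frac{e^3(L+\gamma)}2T^\alpha\left(\frac{(2\sqrt L+3L\rho)\rho(\log T+1)}{L}+\frac{(1+\frac{kT}n)(2\sqrt L+\rho L)^2\pi^2}{6nkL^2}\right)+\frac L\gamma\,\mathbb E F_S(\mathbf w_T). \tag{2}$$

**Remark 3.2.** The proof also gives
$$|\epsilon_{gen}|\le3T^{\alpha/3}\big(\sqrt L\rho+1/n\big).$$
For $\rho\le1/n$, the rate $O(T^\alpha\log T/n)$ announced in [A] therefore needs no assumption on the training loss.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, $F_S$ is almost surely constant. Hence $\epsilon_{opt}=0$ for all step sizes and radii.*

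**Remark 3.4.** Theorems 3.3 and 3.9 of [A] bound $\epsilon_{opt}$ by nonnegative quantities under these two assumptions, with (PL) entering through the parameter $\mu$. Both follow. The related conflict between global PL and bounded gradients is known (Karimi et al., 2026). The next result shows that the order of the optimization bound survives when (PL) is required only at the iterates.

**Theorem 3.5.** *Let Assumption 2.1 hold, and suppose that (PL) holds almost surely at $\mathbf w_1,\dots,\mathbf w_{T-1}$. Let $\alpha\in[\frac12,1]$ and, as in [A, Theorem B.12], let $\rho_{\tau,t}\le\eta_{\tau,t}=\frac1{\mu((t-1)k+\tau+1)}$. With $B=(\frac32L^2+L^{3/2})/\mu^2$,*
$$\epsilon_{opt}\le\frac{4+9B}{(T+1)^{2\alpha-1}}\le\frac{(4+9B)\,k}{(Tk+1)^{2\alpha-1}}.$$

### 3.2 Byproduct: SGD-based Lookahead

**Theorem 3.6.** *Let Assumption 2.1 hold, let $\rho=0$, and let $\eta_{\tau,t}\le\frac1{2Lkt}$. For every $\gamma>0$,*
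$$\epsilon_{gen}\le\frac{\pi^2e^{\alpha}\alpha^2(L+\gamma)}{3nkL}\Big(1+\frac{kT}n\Big)T^\alpha+\frac L\gamma\,\mathbb EF_S(\mathbf w_T).$$

**Remark 3.7.** This is Theorem 3.7 of [A], with $e^{2\alpha+5/2}\alpha$ reduced to $e^\alpha\alpha^2$.

## 4 IMPACT OF LOOKAHEAD

### 4.1 Effect on Stability

In the setting of Theorem 3.1, the inner loop of round $t$ can enlarge an existing separation by a fraction of at most $1/(3t)$. Averaging multiplies this fraction by $\alpha$. The product of the factors $1+\alpha/(3t)$ is what places $\alpha$ in the exponent of $T$. Table 1 compares the two proofs.

*Table 1: Ingredients of the two proofs of (2).*

| Task | Proof in [A] | Present proof |
|---|---|---|
| Non-convexity | Almost co-coercivity (Lemma B.1) | Definition of smoothness |
| SAM perturbation | Separate expansion estimate (Lemma B.5) | Add $2\rho$ to a distance |
| Replaced example | Young's inequality with weight $n/(kT)$ | Count its draws in a round |
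| Inner loop | Sums of products | One linear inequality |
| Outer loop | Second unrolling, and $\log(1-\alpha+\alpha e^x)\le\alpha x+x^2/8$ | Minkowski's inequality, and $1+x\le e^x$ |
| First round | The runs are assumed to agree at $\mathbf w_1$ | No special treatment |

It matters that norms are taken once per round. Taking them at every step would replace the term $1/(nk)$ by $1/n$, which is too weak for (2).

### 4.2 Excess Risk

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, $F_{\mathcal D}$ is constant and $\epsilon_{exc}=0$. In particular, Theorem 4.1 and Corollary 4.3 of [A] hold.*

**Remark 4.2.** We do not claim a nondegenerate excess risk bound by adding Theorems 3.1 and 3.5. Their conditions on $\eta_{1,1}$ together require $\mu\ge2Lk$. By Lemma A.1, however, (PL) at any non-optimal point forces $\mu\le L$.

## 5 CONCLUSION

The non-convex generalization bound for SALA follows from one inequality per round and the second moment of a binomial variable. The proof uses only the length of the SAM perturbation, so it applies to any perturbation of norm at most $\rho$.

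## A PROOFS OF THE MAIN RESULTS

Sections A.1 and A.2 contain the entire proof of the main theorem.

### A.1 Lemma

Let $g:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient. Integrating along a segment gives
$$g(\mathbf w+\mathbf u)\le g(\mathbf w)+\langle\nabla g(\mathbf w),\mathbf u\rangle+\tfrac L2\|\mathbf u\|^2. \tag{3}$$
This yields the standard self-bounding property (cf. Srebro et al., 2010).

**Lemma A.1.** *If also $a\le g\le b$, then $\|\nabla g\|^2\le2L\min\{g-a,\,b-g\}$.*

*Proof.* Taking $\mathbf u=-\nabla g(\mathbf w)/L$ in (3) gives $a\le g(\mathbf w)-\|\nabla g(\mathbf w)\|^2/(2L)$. Apply the same argument to $-g$. □

Under Assumption 2.1, we therefore have $\|\nabla f\|^2\le2Lf$ and $\|\nabla f\|\le\sqrt L$ everywhere.

### A.2 Proof of Theorem 3.1

Fix $i$, and form $S^{(i)}$ by replacing $z_i$ with an independent copy. Run SALA on $S$ and $S^{(i)}$ with the same indices, and mark the second run by $(i)$. Put $d_t=\|\mathbf w_t-\mathbf w_t^{(i)}\|$, so that $d_0=0$. Let $N_t\sim\mathrm{Bin}(k,1/n)$ count the draws of $i$ in round $t$, and set
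$$Y_t=2\rho+\frac{2N_t}{k\sqrt L}.$$

**Step 1: one round.** Let $M=\max_{1\le\tau\le k+1}\|\mathbf v_{\tau,t}-\mathbf v^{(i)}_{\tau,t}\|$. At each step of round $t$, the two perturbed points are at most $M+2\rho$ apart. The two update gradients thus differ by at most $L(M+2\rho)$ when the index is not $i$, and by at most $2\sqrt L$ when it is. Summing the increments gives
$$M\le d_{t-1}+\frac{kL(M+2\rho)+2\sqrt L\,N_t}{4Lkt}=d_{t-1}+\frac{M+Y_t}{4t}.$$
Equivalently, $M\le d_{t-1}+(d_{t-1}+Y_t)/(4t-1)$. Since $4t-1\ge3t$,
$$d_t\le(1-\alpha)d_{t-1}+\alpha M\le d_{t-1}+\frac{\alpha}{3t}\,(d_{t-1}+Y_t). \tag{4}$$

**Step 2: all rounds.** Let $D_t=(\mathbb Ed_t^2)^{1/2}$ and $y=(\mathbb EY_t^2)^{1/2}$, noting that $y$ does not depend on $t$. Minkowski's inequality turns (4) into
$$D_t+y\le\Big(1+\frac\alpha{3t}\Big)(D_{t-1}+y).$$
Using $1+x\le e^x$ and $\sum_{t\le T}1/t\le1+\log T$, we get $D_T\le(eT)^{\alpha/3}y$. Now $Y_t^2\le8\rho^2+8N_t^2/(k^2L)$ and $\mathbb EN_t^2\le k/n+k^2/n^2$. As $e^{2/3}<2$,
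$$\mathbb Ed_T^2\le16\,T^{2\alpha/3}\Big(\rho^2+\frac{1+k/n}{nkL}\Big). \tag{5}$$

**Step 3: generalization** (following Lei & Ying, 2020). The output $\mathbf w_T^{(i)}$ has the same law as $\mathbf w_T$ and is independent of $z_i$. Hence
$$\epsilon_{gen}=\frac1n\sum_{i=1}^n\mathbb E\big[f(\mathbf w_T^{(i)},z_i)-f(\mathbf w_T,z_i)\big]. \tag{6}$$
By (3), the inequality $ab\le\frac{a^2}{2\gamma}+\frac{\gamma b^2}2$, and $\|\nabla f\|^2\le2Lf$, the $i$-th bracket is at most
$$\|\nabla f(\mathbf w_T,z_i)\|\,d_T+\frac L2d_T^2\le\frac L\gamma f(\mathbf w_T,z_i)+\frac{L+\gamma}2d_T^2.$$
Taking expectations, inserting (5) and averaging over $i$ proves (1).

Finally, $16\le e^3$ and $T^{2\alpha/3}\le T^\alpha$, and each summand in the parentheses of (1) is at most the corresponding summand in (2). This proves (2). □

For Remark 3.2, use $L^1$ norms in Step 2. This gives $\mathbb Ed_T\le2(eT)^{\alpha/3}\big(\rho+1/(n\sqrt L)\big)$. Each bracket in (6) has absolute value at most $\sqrt L\,d_T$, and $2e^{1/3}<3$.

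### A.3 Proof of Theorems 3.3 and 4.1

Fix $S$ for which (PL) holds, and let $b=\sup F_S\le1$. By (PL) and Lemma A.1, every $\mathbf w$ satisfies
$$\mu\big(F_S(\mathbf w)-F_S(\mathbf w(S))\big)\le L\big(b-F_S(\mathbf w)\big).$$
Letting $F_S(\mathbf w)\to b$ gives $b\le F_S(\mathbf w(S))$, so $F_S$ is constant. For any fixed $\mathbf w,\mathbf w'$, it follows that
$$F_{\mathcal D}(\mathbf w)-F_{\mathcal D}(\mathbf w')=\mathbb E[F_S(\mathbf w)-F_S(\mathbf w')]=0.\qquad\square$$

### A.4 Proof of Theorem 3.5

We view a round as one biased gradient step, as is customary in federated optimization (e.g., Karimireddy et al., 2020). Let $\Delta_t=\mathbb E[F_S(\mathbf w_t)-F_S(\mathbf w(S))]\in[0,1]$. For $1\le t<T$, the total step size $h=\sum_\tau\eta_{\tau,t+1}$ satisfies
$$\frac1{\mu(t+2)}\le h\le\frac1{\mu t}.$$

Every perturbed point of round $t+1$ lies within $(\sqrt L+1)h$ of $\mathbf w_t$. Each update gradient is therefore within $L(\sqrt L+1)h$ of $\nabla f(\mathbf w_t,z_{i_{\tau,t+1}})$, whose mean given $S$ and $\mathbf w_t$ is $\nabla F_S(\mathbf w_t)$. Also $\|\nabla F_S\|\le\sqrt L$ and $\|\mathbf w_{t+1}-\mathbf w_t\|\le\sqrt Lh$. Thus (3) and (PL) give
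$$\Delta_{t+1}\le\Delta_t-\alpha h\,\mathbb E\|\nabla F_S(\mathbf w_t)\|^2+\Big(L^{3/2}(\sqrt L+1)+\frac{L^2}2\Big)h^2\le\Big(1-\frac{2\alpha}{t+2}\Big)\Delta_t+\frac B{t^2}.$$

Since $2\alpha\ge1$, Bernoulli's inequality bounds the coefficient of $\Delta_t$ by $\big(\frac{t+1}{t+2}\big)^{2\alpha}$. Multiplying by $(t+2)^{2\alpha}$, which is at most $9t^2$, yields
$$(t+2)^{2\alpha}\Delta_{t+1}\le(t+1)^{2\alpha}\Delta_t+9B.$$
Summing gives $(T+1)^{2\alpha}\Delta_T\le4+9B(T-1)$, which implies the first bound. The second follows from $Tk+1\le k(T+1)$ and $0\le2\alpha-1\le1$. □

### A.5 Proof of Theorem 3.6

Step 1 of Section A.2, with $2t$ in place of $4t$, gives
$$d_t\le d_{t-1}+\frac{\alpha}{2t-1}(d_{t-1}+Y_t).$$
Convexity of $1/x$ gives $\frac1{2t-1}\le\frac12\int_{t-1}^t\frac{dx}x$ for $t\ge2$. Hence $\prod_{t=1}^T\big(1+\frac\alpha{2t-1}\big)$, with its first factor omitted, is at most $T^{\alpha/2}$. The first factor multiplies only $d_0=0$. Unrolling and using $2t-1\ge t$, we obtain
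$$d_T\le\alpha T^{\alpha/2}\sum_{t=1}^T\frac{Y_t}t.$$

With $\rho=0$, the $Y_t$ are independent, with mean $2/(n\sqrt L)$ and variance at most $4/(nkL)$. Since $\sum_tt^{-2}\le\pi^2/6$ and $\big(\sum_{t\le T}t^{-1}\big)^2\le T\pi^2/6$,
$$\mathbb Ed_T^2\le\alpha^2T^\alpha\,\frac{\pi^2}6\Big(\frac4{nkL}+\frac{4T}{n^2L}\Big)=\frac{2\pi^2\alpha^2}{3nkL}\Big(1+\frac{kT}n\Big)T^\alpha.$$
Step 3 of Section A.2 now gives the claim, since $e^\alpha\ge1$. □
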